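\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Pred}{Pred}

\title{Distribution-Free Error Bounds of Empirical $\ell_2$ Risk Minimization for Noisy Phase Retrieval:\\ The Fourth Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In noisy phase retrieval (NPR), a real or complex signal $x_0$ of dimension $d$ is estimated from $y_k=|\alpha_k^*x_0|^2+\eta_k$, $k\le n$. For $\alpha_k$ with i.i.d.\ zero-mean sub-Gaussian entries and any noise vector $\eta$ independent of them, Chen and Ng proved that empirical $\ell_2$ risk minimization (ERM) has error $O\big(\|\eta\|_\infty\sqrt{d/n}+|\one^\top\eta|/n\big)$, uniformly in $x_0$. We strengthen the conclusion and weaken the hypothesis. For every $q>4$ and $n=\Omega(d)$, the error is
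\[
O\Big(\Big(\frac1n\sum_{k=1}^n|\eta_k|^q\Big)^{1/q}\sqrt{\frac dn}+\frac{|\one^\top\eta|}{n}\Big)
\]
whenever the $\alpha_k$ are i.i.d.\ and satisfy a small ball condition. Their entries may be dependent and need not have any moment. For the prediction error, the bound holds for every frame listed in random order. The threshold $4$ is optimal: for $2\le q<4$, the worst-case error is larger by a factor of exact order $\min\{d,n/d\}^{2/q-1/2}$. A refined form of the bound is optimal over this class of frames for each individual $\eta$, up to a factor $(\log n)^{3/4}$. The upper bounds also cover noisy generalized phase retrieval (NGPR) and rank-$r$ matrix sensing. They follow from a multiplier inequality that holds for the image of an arbitrary quadratic map.
\end{abstract}

\section{Introduction}

Let $\K=\R$ or $\mathbb{C}$. Following Chen and Ng \cite{CN}, we consider two models for an unknown $x_0\in\K^d$:
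\[
\begin{cases}
~\mathrm{NPR}: & y_k=|\alpha_k^*x_0|^2+\eta_k,\quad k\in[n],\\
\mathrm{NGPR}: & y_k=x_0^*A_kx_0+\eta_k,\quad k\in[n].
\end{cases}
\]
The vectors $\alpha_k$ and the Hermitian matrices $A_k$ are known, and $\eta\in\R^n$ is noise. Both models are cases of rank-$r$ positive semi-definite matrix sensing,
\begin{equation}\label{model}
y_k=\ip{A_k}{X_0}+\eta_k,\qquad X_0\in\mathcal P_{d,r}:=\{UU^*:U\in\K^{d\times r}\},
\end{equation}
with NPR corresponding to $r=1$ and $A_k=\alpha_k\alpha_k^*$. We call $(A_1,\dots,A_n)$ the frame. The ERM estimator is
\begin{equation}\label{erm}
\widehat X\in\mathop{\arg\min}_{X\in\mathcal P_{d,r}}\ \sum_{k=1}^n\big(y_k-\ip{A_k}{X}\big)^2 .
\end{equation}

The usual analysis of \eqref{erm} controls the noise through the operator norm of $\sum_k\eta_kA_k$, and this requires a frame with good concentration properties. Yet a large $A_k$ also adds curvature to the loss, which the operator norm does not record. The aim of this paper is to determine what ERM guarantees when no concentration is assumed. It turns out that the guarantee is governed by the fourth moment of the noise.

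\subsection{Related Works and Our Contributions}

\subsubsection{Standard Phase Retrieval}
Write $\bar\eta=\one^\top\eta/n$ and $\|\eta\|_{L_q}=(\frac1n\sum_k|\eta_k|^q)^{1/q}$. For Gaussian $\alpha_k$, Soltanolkotabi \cite{Sol} and Huang and Xu \cite{HX} bounded the error of ERM by $O(\|\eta\|/\sqrt n)$. Eldar and Mendelson \cite{EM} and Lecu\'e and Mendelson \cite{LM} studied real signals under sub-Gaussian frames and noise. The closest earlier result is Theorem~2 of \cite{CN}. It assumes that the real coordinates of $\alpha_k$ are i.i.d., zero-mean, sub-Gaussian and of non-constant modulus. For $n=\Omega(d)$ and any $\eta$ independent of the frame, it gives
\begin{equation}\label{old}
\|\widehat X-X_0\|_F=O\Big(\frac{\|\eta\|}{\sqrt n}\Big)\quad\text{and}\quad
\|\widehat X-X_0\|_F=O\Big(\|\eta\|_\infty\sqrt{\frac dn}+|\bar\eta|\Big)
\end{equation}
for all signals at once, with failure probabilities $e^{-\Omega(n)}$ and $e^{-\Omega(d)}$, respectively.

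Our Theorem~\ref{main} contains both bounds in \eqref{old}, with the same probabilities, and improves them in two ways. First, the frame only has to satisfy a small ball condition, so that Cauchy entries are allowed, for example. Second, $\|\eta\|_\infty$ can be replaced by the average $\|\eta\|_{L_q}$ for any $q>4$, with probability tending to one as $d$ grows. Theorems~\ref{lower} and~\ref{balls} give lower bounds, which show in particular that no $q<4$ will do.

\subsubsection{Generalized Phase Retrieval and Low Rank Matrix Recovery}
For rank $r$ and sub-Gaussian rank-1 frames, \cite{CN} obtained $O(\|\eta\|_\infty\sqrt{rd/n}+\sqrt r|\bar\eta|)$. Our bound is $O(\|\eta\|_{L_q}\sqrt{rd/n}+|\bar\eta|)$, for measurement matrices of any rank. Stable recovery beyond sub-Gaussian frames has recently been studied for heavy-tailed rank-1 sampling \cite{HL} and for coded diffraction patterns \cite{CJWX}. For arbitrary designs and light-tailed random noise, Law, Ritov, Zhang and Zhu \cite{LRZZ} proved a nearly optimal prediction bound for rank-constrained least squares. Zhang and Kileel \cite{ZK1} bounded the covering numbers of general polynomial images. Covering numbers are suited to sub-Gaussian noise, and we use a different method to reach the fourth moment.

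\subsubsection{Heavy-tailed Noise Regime}
With sub-Gaussian frames, heavy-tailed noise can be handled by modifying the estimator. Examples are truncated responses \cite{CN}, Lipschitz losses \cite{LRZ}, and the Huber estimators of Huang, Li and Needell \cite{HLN}, which attain the rate $\sqrt{d/n}$ under far fewer than four moments. We keep the plain $\ell_2$ loss, which in general is sensitive to the tails of the noise \cite{HW}. Theorem~\ref{random} shows that $q>4$ moments give prediction error $O(\sqrt{rd/n})$ on every fixed frame.

\subsubsection{Origin of the Techniques}
The main new tool is Theorem~\ref{mult}. For the particular map $(x,y)\mapsto xy^\top$, it bounds the operator norm of a matrix with i.i.d.\ entries, where the role of the fourth moment is classical \cite{BSY,Lat}. Its proof borrows two ideas. The first is to bound a supremum by passing to high tensor powers and counting dimensions, as Barvinok does \cite{Bar}; see \cite{ZK2} for a related approach to polynomial images. The second is to exploit the small variance of elementary symmetric polynomials in independent centered variables, as in work on pseudorandomness \cite{GY}. We connect these to the linear process through Jensen's formula. The lower bound on the frame in Theorem~\ref{frame} is a routine application of the small ball method \cite{KM}, and we claim no novelty for it.

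\subsection{Summary}
Table~\ref{tab} compares the bounds for arbitrary noise.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c}
\hline
 & Measurement $\alpha_k$ & Order of the error bound\\ \hline
\cite{Sol,HX} & Gaussian & $\|\eta\|_{L_2}$\\ \hline
\cite{CN} & i.i.d.\ sub-Gaussian entries & $\|\eta\|_\infty\sqrt{d/n}+|\bar\eta|$\\ \hline
this paper, $q>4$ & small ball only & $\|\eta\|_{L_q}\sqrt{d/n}+|\bar\eta|$\\ \hline
this paper, $2\le q<4$ & small ball only & $\|\eta\|_{L_q}\sqrt{d/n}\,\min\{d,n/d\}^{2/q-1/2}+|\bar\eta|$\\ \hline
\end{tabular}
\caption{ERM in NPR. The last two rows have matching lower bounds.}
\label{tab}
\end{table}

\subsubsection{Outline}
Section~\ref{s2} fixes notation. Section~\ref{s3} treats arbitrary noise, then random noise, then lower bounds. Section~\ref{s4} records what remains open. Supporting lemmas are in the appendices.

\section{Notations and Preliminaries}\label{s2}

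\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ip AB=\mathrm{Tr}(A^*B)$. The entrywise product of two vectors is $z\circ v$, the standard basis vectors are $e_i$, and $\I(\cdot)$ is an indicator. For $z\in\R^n$ we put $\bar z=\one^\top z/n$ and $z^\circ=z-\bar z\one$. Norms of random variables are applied to $z$ through its empirical distribution, as in $\|z\|_{L_q}$ above. A standard Gaussian vector in $\K^d$ has i.i.d.\ $\mathcal N(0,1)$ real coordinates. The vector $\varepsilon$ consists of uniform random signs, independent of each other and of everything else. Unless stated otherwise, $c,C,c_i,C_i$ are positive absolute constants, and $C_q$ depends only on $q$.

Let $\A(X)=(\ip{A_k}{X})_{k\le n}$, $\A^*(z)=\sum_kz_kA_k$ and $\mathcal S_{d,r}=\mathcal P_{d,r}-\mathcal P_{d,r}$. The cone $\A(\mathcal S_{d,r})$ is the image of
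\begin{equation}\label{quad}
(U,U')\mapsto\A(UU^*-U'U'^*),
\end{equation}
whose coordinates are quadratic forms in at most $4rd$ real variables. Finally, we set
\[
\phi=\min\{1,d/\sqrt n\}.
\]

\subsection{A Lorentz norm and standard inequalities}
For a real random variable $\xi$, define
\[
\|\xi\|_\diamond=\Big(\int_0^\infty\big(t\,\PP(|\xi|>t)\big)^{1/3}\,dt\Big)^{3/4}.
\]
Up to normalization, this is the quasi-norm of the Lorentz space $L_{4,4/3}$. If it is finite, then $\PP(|\xi|>t)=O(t^{-4})$.

\begin{pro}\label{lor}
{\rm(a)} $\|\xi\|_\diamond\le\|\xi\|_{L_\infty}$.

\noindent{\rm(b)} If $q>4$ and $\PP(|\xi|>t)\le(\sigma/t)^q$ for all $t>0$, then $\|\xi\|_\diamond\le C_q\sigma$. In particular, $\|\xi\|_\diamond\le C_q\|\xi\|_{L_q}$.

\noindent{\rm(c)} Let $\|\xi\|_{L_q}\le1$ and $|\xi|\le M$, where $M\ge1$. Then $\|\xi\|_\diamond\le C_qM^{1-q/4}$ if $2\le q<4$, and $\|\xi\|_\diamond\le C\sqrt{1+\log M}$ if $q=4$.
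\end{pro}

\begin{proof}
Except for the last claim, insert the tail bound and integrate. For $q=4$, H\"older's inequality bounds the integral over $[1,M]$ by $\big(\int_0^\infty t^3\PP(|\xi|>t)\,dt\big)^{1/3}(\log M)^{2/3}$, and the first factor is at most $1$.
\end{proof}

We use the following standard facts. For (a) and (b), see \cite[Sections 6.4, 6.7 and Theorem 5.2.16]{Ver}.

\begin{pro}\label{std}
Let $\xi=(\xi_1,\dots,\xi_n)$ have independent integrable entries.

\noindent{\rm(a) (Symmetrization and contraction)} For a seminorm $F$, we have $\E F(\xi-\E\xi)\le2\E F(\varepsilon\circ\xi)$. Moreover, $\E F(\varepsilon\circ z)$ is a nondecreasing function of each $|z_k|$.

\noindent{\rm(b) (Talagrand)} If $|\xi_k|\le M$ for all $k$ and $F$ is convex and $1$-Lipschitz, then $\E e^{\lambda F(\xi)}\le\exp(\lambda\E F(\xi)+C\lambda^2M^2)$ for all $\lambda>0$.

\noindent{\rm(c) (Paley--Zygmund)} If $Z\ge0$ and $0<\E Z^2<\infty$, then $\PP(Z\ge\E Z/2)\ge(\E Z)^2/(4\E Z^2)$.
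\end{pro}

\section{Main Results}\label{s3}

We measure errors uniformly over the signal. Let $\Err(\eta)$ be the supremum of $\|\widehat X-X_0\|_F$ over all $X_0\in\mathcal P_{d,r}$ and all corresponding minimizers in \eqref{erm}. The prediction error is
\[
\Pred(\eta)=\sup\Big\{\frac{\|\A(X-X_0)\|}{\sqrt n}:\ X,X_0\in\mathcal P_{d,r},\ \|\eta-\A(X-X_0)\|\le\|\eta\|\Big\}.
\]
It covers every $X$ whose loss is at most that of $X_0$, so our upper bounds do not require exact minimization. We associate with the frame the quantities
\[
\kappa=\inf_{0\ne\Delta\in\mathcal S_{d,r}}\frac{\|\A(\Delta)\|}{\sqrt n\|\Delta\|_F},\qquad
W(z)=\sup\big\{|\ip zv|:v\in\A(\mathcal S_{d,r}),\ \|v\|\le1\big\}.
\]
All these functions are semialgebraic, hence measurable. The function $W$ is a seminorm with $W(z)\le\|z\|$. If $v\in\A(\mathcal S_{d,r})$ and $\|\eta-v\|\le\|\eta\|$, then $\|v\|^2\le2\ip\eta v\le2W(\eta)\|v\|$. Therefore
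\begin{equation}\label{basic}
\Pred(\eta)\le\frac{2W(\eta)}{\sqrt n},\qquad\text{and}\qquad \Err(\eta)\le\frac{\Pred(\eta)}{\kappa}\quad\text{if }\kappa>0 .
\end{equation}
When $\kappa>0$, the loss is coercive on $\mathcal P_{d,r}$ and minimizers exist.

\subsection{NPR and NGPR with Arbitrary Noise}

We work in the general model \eqref{model}. The following assumption is needed only to pass from $\Pred$ to $\Err$.

\begin{assumption}\label{sb}
The matrices $A_k$ are i.i.d., and there are $u,\beta>0$ such that
\[
\PP\big(|\ip{A_1}{\Delta}|\ge u\|\Delta\|_F\big)\ge\beta\qquad\text{for all }\Delta\in\mathcal S_{d,r}.
\]
\end{assumption}

Suppose that $A_k=\alpha_k\alpha_k^*$ and the real coordinates of $\alpha_k$ are i.i.d.\ copies of $\mathcal M$. By Lemma~\ref{iid}, Assumption~\ref{sb} holds, with constants depending only on $\mathcal M$, for every law with at least three support points. It also holds for every law allowed in \cite[Theorem 2]{CN}.

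\begin{theorem}\label{frame}
Under Assumption~\ref{sb}, if $n\ge Crd/\beta^2$, then the event $\G=\{\kappa\ge u\sqrt{\beta/2}\}$ has probability at least $1-\exp(-\beta^2n/8)$.
\end{theorem}

\begin{proof}
Consider the sets $\{A:|\ip A\Delta|\ge u\}$ with $\Delta\in\mathcal S_{d,r}$. If they shatter $B_1,\dots,B_N$, then the polynomials $\ip{B_i}{UU^*-U'U'^*}^2-u^2$ realize at least $2^N$ sign patterns. These polynomials have degree at most $4$ in $D\le4rd$ variables. By Lemma~\ref{vc}(a), either $N<D$ or $2^N\le(32eN/D)^D$, so $N\le10D$.

By Lemma~\ref{vc}(b), with the stated probability, the empirical frequencies of all these sets are within $\beta/2$ of their probabilities. Every $\Delta\in\mathcal S_{d,r}$ with $\|\Delta\|_F=1$ then has $|\ip{A_k}{\Delta}|\ge u$ for at least $\beta n/2$ indices $k$.
\end{proof}

The next theorem controls $W$. Neither $n$ nor the coefficients of the quadratic map appear in the bound.

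\begin{theorem}\label{mult}
Let $Q:\R^D\to\R^n$ be any map whose coordinates are quadratic forms, and let $V=\{v\in Q(\R^D):\|v\|\le1\}$. Let $\xi_1,\dots,\xi_n$ be independent, with $\PP(|\xi_k|>t)\le\PP(|\zeta|>t)$ for all $k$ and $t>0$, where $\|\zeta\|_\diamond<\infty$. Then
\[
\E\sup_{v\in V}|\ip{\xi-\E\xi}{v}|\le12\pi\sqrt D\,\|\zeta\|_\diamond .
\]
\end{theorem}

\begin{proof}
For $z\in\R^n$, let $E_m(z)=\sum_{|S|=m}\prod_{k\in S}z_k$ be the $m$-th elementary symmetric polynomial, with $E_0=1$.

\emph{Step 1: a deterministic inequality.} We claim that
\begin{equation}\label{jensen}
\frac2\pi\Big|\sum_{k=1}^nz_k\Big|\le\frac12\|z\|^2+\log\sum_{m=0}^n|E_m(z)| .
\end{equation}
Put $s=\sum_kz_k$ and $f(w)=\prod_k(1+wz_k)=\sum_mE_m(z)w^m$. Since $f(0)=1$, Jensen's formula gives $\int_0^{2\pi}\log|f(e^{\mathrm i\theta})|\,d\theta\ge0$. From $|1+w|^2\le\exp(2\,\mathrm{Re}\,w+|w|^2)$ we get
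\[
\log|f(e^{\mathrm i\theta})|\le s\cos\theta+\|z\|^2/2 .
\]
Thus a half circle on which $s\cos\theta\le0$ contributes at most $-2|s|+\pi\|z\|^2/2$ to the integral. The other half contributes at most $\pi\log\sum_m|E_m(z)|$. This proves \eqref{jensen}.

\emph{Step 2: counting dimensions.} Let $Y\in\R^n$ have independent zero-mean entries with variances at most $\sigma^2$. For $1\le m\le n$, put $\Phi_m(z)=(\prod_{k\in S}z_k)_{|S|=m}$. Then
\[
E_m(Y\circ v)=\ip{\Phi_m(Y)}{\Phi_m(v)},\qquad\|\Phi_m(v)\|^2\le\frac{\|v\|^{2m}}{m!}.
\]
The map $x\mapsto\Phi_m(Q(x))$ is a vector-valued homogeneous polynomial of degree $2m$. Its values lie in the span of its coefficient vectors, which has dimension at most $h_m=\binom{D+2m-1}{2m}$. Let $P_m$ be the orthogonal projection onto this span. The matrix $\E\,\Phi_m(Y)\Phi_m(Y)^\top$ is diagonal with entries at most $\sigma^{2m}$. Hence
\[
\E\sup_{v\in V}E_m(Y\circ v)^2\le\frac{\E\|P_m\Phi_m(Y)\|^2}{m!}\le\frac{h_m\sigma^{2m}}{m!}.
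\]

\emph{Step 3: summing over the degree.} Define $Z(Y)=\log\sum_{m=0}^n\sup_{v\in V}|E_m(Y\circ v)|$, which is nonnegative. For $0<\rho<1$ we have $\sum_{m\ge0}h_m\rho^{2m}\le(1-\rho)^{-D}$. By Step 2 and the Cauchy--Schwarz inequality,
\[
\E e^{Z(Y)}\le\sum_{m\ge0}\sqrt{h_m\rho^{2m}}\,\sqrt{\frac{(\sigma/\rho)^{2m}}{m!}}\le(1-\rho)^{-D/2}\exp\Big(\frac{\sigma^2}{2\rho^2}\Big).
\]
For $\rho=\tau/(1+\tau)$, the logarithm of the right side is at most $D\tau/2+\sigma^2+\sigma^2/\tau^2$. Taking $\tau=(\sigma^2/D)^{1/3}$ gives
\begin{equation}\label{Z}
\E Z(Y)\le\tfrac32(D\sigma)^{2/3}+\sigma^2 ,
\end{equation}
which is also trivially true for $\sigma=0$.

\emph{Step 4: summing over the size of the noise.} By Proposition~\ref{std}(a) and a quantile coupling, it suffices to prove the theorem with constant $6\pi$ when the $\xi_k$ are i.i.d., symmetric, and $|\xi_k|$ has the law of $|\zeta|$. We may assume $\|\zeta\|_\diamond>0$.

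For $j\in\mathbb Z$, let $S_j=\{k:2^{j-1}<|\xi_k|\le2^j\}$ and $p_j=\PP(1\in S_j)$. Let $\xi^{(j)}$ agree with $\xi$ on $S_j$ and vanish elsewhere. Fix $\Lambda>0$ and put $Y^{(j)}=\Lambda4^{-j}\xi^{(j)}$. The entries of $Y^{(j)}$ are independent and zero-mean, with variances at most $\Lambda^24^{-j}p_j$. For $v\in V$, apply \eqref{jensen} to $Y^{(j)}\circ v$ and divide by $\Lambda4^{-j}$:
\[
\frac2\pi|\ip{\xi^{(j)}}{v}|\le\frac\Lambda2\sum_{k\in S_j}v_k^2+\frac{4^j}{\Lambda}Z(Y^{(j)}).
\]
The sets $S_j$ are disjoint, so the first terms on the right add up to at most $\Lambda/2$. Put $\Sigma=\sum_j2^{4j/3}p_j^{1/3}$. Summing over $j$ and using \eqref{Z}, we obtain
\[
\frac2\pi\,\E\sup_{v\in V}|\ip\xi v|\le\frac\Lambda2+\frac32D^{2/3}\Lambda^{-1/3}\Sigma+\Lambda\sum_jp_j
\le\frac32\big(\Lambda+D^{2/3}\Lambda^{-1/3}\Sigma\big).
\]
The interval $[2^{j-2},2^{j-1}]$ contributes at least $2^{4(j-2)/3}p_j^{1/3}$ to the integral defining $\|\zeta\|_\diamond$. Hence $\Sigma^{3/4}\le4\|\zeta\|_\diamond$. With $\Lambda=\sqrt D\,\Sigma^{3/4}$, the last display gives $\E\sup_{v\in V}|\ip\xi v|\le\frac{3\pi}2\Lambda\le6\pi\sqrt D\|\zeta\|_\diamond$.
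\end{proof}

We can now prove the main theorem. Call a frame \emph{exchangeable} if its law is invariant under permutations of the indices. This includes all i.i.d.\ frames, and any deterministic frame listed in uniformly random order. The noise is a fixed vector; random noise independent of the frame is covered by conditioning.

\begin{theorem}\label{main}
Let $n\ge2$, let the frame be exchangeable, and let $\eta\in\R^n$. Fix any splitting $\eta=\mu\one+a+b$ with $\mu\in\R$ and $a,b\in\R^n$.

\noindent{\rm(a)} We have
\[
\E\Pred(\eta)\le2|\bar\eta|+C\Big(\phi\|a\|_{L_2}+\|b\|_\diamond\sqrt{\frac{rd}n}\Big).
\]
{\rm(b)} For every $t>0$, with probability at least $1-e^{-t}$,
\[
\Pred(\eta)\le2|\bar\eta|+2\|a\|_{L_2}+C\Big(\|b\|_\diamond\sqrt{\frac{rd}n}+\|b\|_\infty\sqrt{\frac tn}\Big).
\]
{\rm(c)} For $4<q<\infty$, both in expectation and with probability at least $1-5d^{1-q/4}$,
\[
\Pred(\eta)\le2|\bar\eta|+C_q\|\eta\|_{L_q}\sqrt{\frac{rd}n}.
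\]
{\rm(d)} Under Assumption~\ref{sb} and for $n\ge Crd/\beta^2$, we have $\Err(\eta)\le u^{-1}\sqrt{2/\beta}\,\Pred(\eta)$ on the event $\G$, whose probability is at least $1-\exp(-\beta^2n/8)$.
\end{theorem}

\begin{proof}
Since $\eta=\bar\eta\one+a^\circ+b^\circ$ and $W(\one)\le\sqrt n$, \eqref{basic} gives
\begin{equation}\label{split}
\Pred(\eta)\le2|\bar\eta|+\frac2{\sqrt n}\big(W(a^\circ)+W(b^\circ)\big).
\end{equation}
Let $\Pi$ be a uniform permutation of $[n]$, and let $J_1,\dots,J_n$ be i.i.d.\ uniform on $[n]$, all independent of the frame. Write $z_\Pi=(z_{\Pi(k)})_k$ and $z_J=(z_{J_k})_k$. By exchangeability, $W(z)$ and $W(z_\Pi)$ have the same law. Applying Lemma~\ref{perm} conditionally on the frame, we get
\begin{equation}\label{cmp}
\E\Psi\big(W(z^\circ)\big)\le\E\Psi\big(2W(z_J-\E z_J)\big)
\end{equation}
for every $z\in\R^n$ and every nondecreasing convex $\Psi$ on $[0,\infty)$.

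We always have $W(a^\circ)\le\|a^\circ\|\le\sqrt n\|a\|_{L_2}$. Let $P$ be the orthogonal projection onto the range of $\A$ on Hermitian matrices. It has rank at most $d^2$, and $W(z)\le\|Pz\|$. So \eqref{cmp} also gives
\begin{equation}\label{head}
\E W(a^\circ)^2\le4\E\|P(a_J-\E a_J)\|^2\le4d^2\|a\|_{L_2}^2 .
\end{equation}
Together, these two estimates show that $\E W(a^\circ)\le2\sqrt n\,\phi\|a\|_{L_2}$.

For each realization of the frame, Theorem~\ref{mult} applied to \eqref{quad} gives
\[
\E_JW(b_J-\E b_J)\le B:=24\pi\sqrt{rd}\,\|b\|_\diamond .
\]
Thus $\E W(b^\circ)\le2B$ by \eqref{cmp}, and (a) follows from \eqref{split}. By \eqref{cmp} and Proposition~\ref{std}(b),
\[
\E e^{\lambda W(b^\circ)}\le\exp\big(2\lambda B+C\lambda^2\|b\|_\infty^2\big)\qquad(\lambda>0).
\]
Chernoff's bound then yields
\begin{equation}\label{tail}
\PP\big(W(b^\circ)>2B+C\|b\|_\infty\sqrt t\big)\le e^{-t},
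\end{equation}
which proves (b).

The expectation bound in (c) follows from (a) with $b=\eta$ and Proposition~\ref{lor}(b). For the probability bound we may assume $d\ge2$ and $\|\eta\|_{L_q}=1$. Take
\begin{equation}\label{cut}
M=d^{\frac{q}{4(q-2)}},\qquad t=\Big(\frac q4-1\Big)\log d,\qquad a_k=\eta_k\I(|\eta_k|>M),\qquad b=\eta-a .
\end{equation}
Then $\|a\|_{L_2}^2\le M^{2-q}=d^{-q/4}$, so \eqref{head} gives $\PP(W(a^\circ)>\sqrt d)\le4d^{1-q/4}$. Since $q>4$, we have $\|b\|_\diamond\le C_q$ and $M^2t\le C_qd$. By \eqref{tail}, $W(b^\circ)\le C_q\sqrt{rd}$ except with probability $d^{1-q/4}$. Now (c) follows from \eqref{split}.

Part (d) follows from \eqref{basic} and Theorem~\ref{frame}.
\end{proof}

\begin{rem}
Parts (b) and (d) contain both bounds in \eqref{old}. Take $a=\eta$ and $t=n$ for the first, and $b=\eta$ and $t=d$ for the second. To see the gain, let $n=d^2$ with $d$ even, and let $\eta$ have $d$ nonzero entries, half equal to $1$ and half to $-1$. Both bounds in \eqref{old} are then of order $d^{-1/2}$. Since $\|\eta\|_\diamond\le d^{-1/4}$, the choice $b=\eta$, $t=\sqrt d$ gives $O(d^{-3/4})$.
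\end{rem}

\begin{rem}
Chen and Ng observed that their full-rank frames are insensitive to biased noise. Symmetry alone has this effect. Suppose that the law of an exchangeable frame is also invariant under each sign change $A_k\mapsto-A_k$. Then $W(\one)$ has the law of $W(\varepsilon)$, so Theorem~\ref{mult} gives $\E W(\one)\le C\sqrt{rd}$. Using this in \eqref{split} in place of $W(\one)\le\sqrt n$, we get $\E\Pred(\eta)\le C_q\|\eta\|_{L_q}\sqrt{rd/n}$ for $q>4$, with no bias term.
\end{rem}

\subsection{NPR and NGPR with Heavy-tailed Random Noise}

When the noise is random, the frame does not have to be.

\begin{theorem}\label{random}
Fix any frame and $4<q<\infty$. Let the $\eta_k$ be independent and zero-mean, with $\E|\eta_k|^q\le\sigma^q$. Then $\Pred(\eta)\le C_q\sigma\sqrt{rd/n}$, both in expectation and with probability at least $1-2d^{1-q/4}$.
\end{theorem}

\begin{proof}
Assume $\sigma=1$. The expectation bound follows from \eqref{basic}, Proposition~\ref{lor}(b), and Theorem~\ref{mult} with $\PP(|\zeta|>t)=\min\{1,t^{-q}\}$.

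For the probability bound, let $d\ge2$ and use \eqref{cut}, so that $\eta=(a-\E a)+(b-\E b)$. As in \eqref{head}, $\E W(a-\E a)^2\le d^2M^{2-q}$. Hence $W(a-\E a)\le\sqrt d$ except with probability $d^{1-q/4}$. By Theorem~\ref{mult} and Proposition~\ref{std}(b), $W(b-\E b)\le C_q\sqrt{rd}+CM\sqrt t\le C_q\sqrt{rd}$ except with probability $e^{-t}=d^{1-q/4}$.
\end{proof}

\begin{rem}
The cone $\mathcal S_{d,r}$ consists of the Hermitian matrices with at most $r$ positive and at most $r$ negative eigenvalues, so it is closed. Thus $\kappa>0$ whenever $\A$ is injective on $\mathcal P_{d,r}$. Theorem~\ref{random} then gives $\Err(\eta)\le C_q\kappa^{-1}\sigma\sqrt{rd/n}$, even at the minimal number of measurements. No upper isometry constant is involved.
\end{rem}

\subsection{Lower Bounds in NPR}

In this part $r=1$, $d\ge2$ and $n\ge C_0d$, where $C_0$ is a sufficiently large absolute constant. Let $\mathfrak F$ be the class of laws of $\alpha_1\in\K^d$ for which the i.i.d.\ frame $A_k=\alpha_k\alpha_k^*$ satisfies Assumption~\ref{sb} with $u=1$ and $\beta=1/648$.

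This class contains every mixture that gives weight at least $1/2$ to the standard Gaussian law. Indeed, for standard Gaussian $g$, the variable $f=g^*\Delta g$ satisfies $\E f^2\ge2\|\Delta\|_F^2$, and $\E f^4\le81(\E f^2)^2$ by Gaussian hypercontractivity. Proposition~\ref{std}(c) then gives $\PP(|f|\ge\|\Delta\|_F)\ge1/324$.

We study the worst-case error over the class,
\[
\mathcal R(\eta)=\sup_{\mathfrak F}\ \E\big[\Err(\eta)\,\I(\G)\big],\qquad\G=\{\kappa\ge1/36\}.
\]
The indicator removes an event of probability at most $e^{-cn}$. In particular, the lower bounds below are not caused by ill-conditioned frames. Sort the noise as $\eta_{(1)}\ge\dots\ge\eta_{(n)}$, and put $\delta_s=\eta_{(s)}-\eta_{(n+1-s)}$ for integers $1\le s\le n/2$. Define
\begin{gather*}
\omega(s)=\min\big\{\phi\sqrt s,\ \sqrt d\,(s/n)^{1/4}\big\},\qquad
\gamma(\eta)=\frac1{\sqrt n}\max_{s\le n/2}\omega(s)\delta_s,\\
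\Gamma(\eta)=\inf\Big\{\phi\|a\|_{L_2}+\|b\|_\diamond\sqrt{d/n}:\ \eta=\mu\one+a+b\Big\}.
\end{gather*}

\begin{theorem}\label{lower}
For every $\eta\in\R^n$,
\[
c\big(|\bar\eta|+\gamma(\eta)\big)\le\mathcal R(\eta)\le C\big(|\bar\eta|+\Gamma(\eta)\big),\qquad\text{and}\qquad\Gamma(\eta)\le C(\log n)^{3/4}\gamma(\eta).
\]
\end{theorem}

\begin{proof}
The upper bound on $\mathcal R$ follows from Theorem~\ref{main}(a) and (d). For the lower bound we use the seminorm $F\le\Err$ from Lemma~\ref{lin}. For each law in $\mathfrak F$, the function $\nu(z)=\E[F(z)\I(\G)]$ is a permutation-invariant seminorm, and $\nu\le\mathcal R$.

\emph{Step 1: the bias.} Take the standard Gaussian law, $x=e_1$ and $\Delta=e_1e_1^*$. By Chebyshev's inequality, $\ip\one{\A(\Delta)}\ge n/2$ with probability at least $3/4$. Also $\E\|\A(\Delta)\|^2\le Cn$ and $\E\|\A^*(\one)x\|^2\le C(n^2+nd)\le Cn^2$. Markov's inequality, Theorem~\ref{frame} and \eqref{test} give $\nu(\one)\ge c$. Averaging $\eta$ over permutations yields $\nu(\eta)\ge\nu(\bar\eta\one)\ge c|\bar\eta|$.

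\emph{Step 2: reduction to flat noise.} Subtracting the increasing rearrangement of $\eta$ from the decreasing one gives
\[
2\nu(\eta)\ge\nu\Big(\sum_{k\le n/2}\delta_k(e_k-e_{n+1-k})\Big).
\]
The right side is convex in the coefficients $\delta_k$, and even in each of them by permutation invariance. It is therefore nondecreasing in each $|\delta_k|$. It follows that $2\nu(\eta)\ge\delta_s\nu(\chi)$, where
\[
\chi=\chi^{(s)}=\sum_{k\le s}(e_k-e_{n+1-k}).
\]
It remains to find, for each $s\le n/2$, a law in $\mathfrak F$ with $\nu(\chi)\ge c\,\omega(s)/\sqrt n$.

\emph{Step 3: the frame.} Put $\omega=\omega(s)$, $\ell=\max\{1,\omega^2\}$, $L=\omega\sqrt n$ and $m=\lfloor d/2\rfloor$. The definition of $\omega$ gives
\begin{equation}\label{par}
\ell\le\min\{s,d\},\qquad\omega^2\ell\le d^2s/n,\qquad L\ge\sqrt{sd}.
\end{equation}
Let $\theta=\ell/(24s)\le1/2$. With probability $1-\theta$, let $\alpha_k$ be standard Gaussian. Otherwise call $k$ \emph{special} and let $\alpha_k=\sqrt L(e_{i_k}+e_{m+j_k})$, where $i_k,j_k$ are independent and uniform on $[m]$. This law belongs to $\mathfrak F$.

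Let $S$ be the support of $\chi$, and let $J$ be the set of special indices in $S$. Let $I$ consist of those $k\in J$ for which $i_k\ne i_l$ and $j_k\ne j_l$ for all $l\in J\setminus\{k\}$. The size $|J|$ is binomial with mean $\ell/12$. Since $\ell\le d\le3m$,
\[
\E|I|\ge\frac\ell{12}\Big(1-\frac{\ell}{6m}\Big)\ge\frac\ell{24},\qquad\E|I|^2\le\E|J|^2\le\ell^2 .
\]
By Proposition~\ref{std}(c) and Markov's inequality, the event $\ell/48\le|I|\le|J|\le C\ell$ has probability at least some $c_1>0$. Condition on $J$ and $(i_k,j_k)_{k\in J}$ in this event, and define
\[
x=\frac1{\sqrt{|I|}}\sum_{k\in I}e_{i_k},\qquad h=\frac1{\sqrt{|I|}}\sum_{k\in I}\chi_ke_{m+j_k},\qquad\Delta=xh^*+hx^* .
\]
The vectors $x$ and $h$ are orthonormal. For $k\in I$ we have $\ip{A_k}\Delta=2L\chi_k/|I|$, and for $k\in J\setminus I$ we have $A_kx=0$. We now estimate the three quantities in \eqref{test} under the conditional law.

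First, $\ip\chi{\A(\Delta)}$ equals $2L$ plus the contribution of the Gaussian indices in $S\setminus J$. That contribution is symmetric, so $\ip\chi{\A(\Delta)}\ge2L$ with probability at least $1/2$.

Second, treating $I$, the special indices outside $S$, and the Gaussian indices separately, we get from \eqref{par}
\[
\E\|\A(\Delta)\|^2\le\frac{4L^2}{|I|}+n\theta\,\frac{4L^2}{m^2}+Cn\le Cn .
\]

Third,
\[
\A^*(\chi)x=\frac L{\sqrt{|I|}}\sum_{k\in I}\chi_k(e_{i_k}+e_{m+j_k})+\sum_{k\in S\setminus J}\chi_k\alpha_k\alpha_k^*x .
\]
The first term has norm $\sqrt2L$. Since $\sum_k\chi_k=0$, the mean of the second has norm at most $2|J|\le C\sqrt{sd}$. Its total variance is at most $Csd$. Hence $\E\|\A^*(\chi)x\|^2\le CL^2$.

By Markov's inequality, with conditional probability at least $1/4$, we have simultaneously
\[
\ip\chi{\A(\Delta)}\ge2L,\qquad\|\A(\Delta)\|^2\le Cn,\qquad\|\A^*(\chi)x\|\le CL .
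\]
For large $C_0$, Theorem~\ref{frame} gives $\PP(\G^c)\le c_1/8$. So with unconditional probability at least $c_1/8$, the event $\G$ holds and \eqref{test} yields $F(\chi)\ge cL/n=c\,\omega/\sqrt n$. This completes the lower bound.

\emph{Step 4: comparing $\Gamma$ with $\gamma$.} Let $\mu=\eta_{(\lceil n/2\rceil)}$, and relabel the coordinates so that $z_k=|\eta_k-\mu|$ is nonincreasing. Then $z_n=0$, and $z_{2s-1}\le\delta_s$ for $s\le n/2$. Since $\omega(k)\le\sqrt2\,\omega(\lceil k/2\rceil)$, we get, with $\gamma=\gamma(\eta)$,
\[
z_k\le\frac{\gamma\sqrt{2n}}{\omega(k)}\le\frac{\gamma\sqrt{2n}}{\phi\sqrt k}+H\Big(\frac nk\Big)^{1/4},\qquad H=\gamma\sqrt{\frac{2n}d}.
\]
Write $\eta-\mu\one=a+b$, with $|a_k|$ and $|b_k|$ bounded by the two terms on the right. Then $\phi\|a\|_{L_2}\le\gamma\sqrt{2(1+\log n)}$. The fraction of indices with $|b_k|>t$ is at most $\min\{1,(H/t)^4\}$, and it vanishes for $t\ge Hn^{1/4}$. Hence $\|b\|_\diamond\le H(1+\log n)^{3/4}$, which proves the last claim.
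\end{proof}

On $L_q$ balls with $q\ne4$, the logarithmic gap disappears.

\begin{theorem}\label{balls}
Let $K=\min\{d,n/d\}$ and $\mathcal R_q=\sup\{\mathcal R(\eta):\bar\eta=0,\ \|\eta\|_{L_q}\le1\}$. With constants depending only on $q$,
\[
\mathcal R_q=\begin{cases}\Theta\big(\sqrt{d/n}\big),&4<q\le\infty,\\[2pt]
\Theta\big(K^{2/q-1/2}\sqrt{d/n}\big),&2\le q<4.\end{cases}
\]
At the threshold, $c\sqrt{d/n}\le\mathcal R_4\le C\sqrt{d\log(K)/n}$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{lower}, noting that $\phi=\sqrt{Kd/n}$ and $4\le K^2\le n$.

For $q>4$, the upper bound follows by taking $b=\eta$ and using Proposition~\ref{lor}(a) and (b). For $2\le q\le4$, let $M=K^{2/q}$, $a_k=\eta_k\I(|\eta_k|>M)$ and $b=\eta-a$. Then
\[
\phi\|a\|_{L_2}\le\phi M^{1-q/2}=K^{2/q-1/2}\sqrt{d/n}.
\]
Proposition~\ref{lor}(c) bounds $\|b\|_\diamond$ by $C_qK^{2/q-1/2}$ if $q<4$, and by $C\sqrt{\log K}$ if $q=4$.

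For the lower bounds take $\eta=(n/(2s))^{1/q}\chi^{(s)}$. If $q\ge4$, choose $s=\lfloor n/2\rfloor$, so that $\omega(s)\ge c\sqrt d$. If $q<4$, choose $s=\lceil n/K^2\rceil$. Then $s\le2n/K^2\le n/2$, $\omega(s)\ge\sqrt{d/K}$ and $\delta_s\ge cK^{2/q}$.
\end{proof}

\section{Concluding Remarks}\label{s4}

The error bound of Chen and Ng does not depend on the concentration of the frame. The quadratic form of the model and a random ordering of the measurements already give the prediction bound, and a small ball condition converts it into a reconstruction bound. The maximum of the noise can be replaced by its $q$-th moment for every $q>4$, and for no $q<4$.

Several questions remain open. We have not removed the factor $\sqrt{\log K}$ at $q=4$, or the factor $(\log n)^{3/4}$ for individual noise vectors. The first would disappear if Theorem~\ref{mult} held with $\|\zeta\|_{L_4}$ in place of $\|\zeta\|_\diamond$. Our lower bounds concern $r=1$ and guarantees that are uniform over signals and over small ball frames. A particular ensemble can do better, as the bound $O(\|\eta\|\sqrt d/n)$ for sub-Gaussian full-rank frames in \cite{CN} shows. Finally, we have not addressed the computation of ERM for general frames.

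\appendix
\section{The Small Ball Condition}

Part (a) of the next lemma is Warren's theorem \cite{War}, in the form given in \cite{GJ}. Part (b) combines \cite[Theorem 8.3.23]{Ver} with the bounded differences inequality.

\begin{lem}\label{vc}
{\rm(a)} If $N\ge D$, then $N$ real polynomials of degree at most $p$ in $D$ variables realize at most $(8epN/D)^D$ sign patterns in $\{-1,0,1\}^N$.

\noindent{\rm(b)} Consider a class of sets of VC dimension at most $N$ and $n$ i.i.d.\ samples. For $t>0$, with probability at least $1-e^{-2nt^2}$, the empirical frequency of every set is within $C\sqrt{N/n}+t$ of its probability.
\end{lem}

\begin{lem}\label{iid}
Let the real coordinates of $\alpha\in\K^d$ be i.i.d.\ copies of $\mathcal M$. Suppose that the support of $\mathcal M$ has at least three points, or that $\E\mathcal M=0$ and $|\mathcal M|$ is not constant. Then there are $u,\beta>0$, depending only on the law of $\mathcal M$, such that $\PP(|\alpha^*\Delta\alpha|\ge u\|\Delta\|_F)\ge\beta$ for every Hermitian $\Delta$.
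\end{lem}

\begin{proof}
Constants in this proof may depend on the law of $\mathcal M$. Let $z$ be the vector of real coordinates of $\alpha$. Then $\alpha^*\Delta\alpha=z^\top Bz$ for a real symmetric $B$ with $\|B\|_F\ge\|\Delta\|_F$. We may assume $\|B\|_F=1$.

First consider $f=w^\top B'w+h^\top w+f_0$, where $B'$ is symmetric and the $w_i$ are i.i.d., bounded and zero-mean. The terms in
\[
f-\E f=2\sum_{i<j}B'_{ij}w_iw_j+\sum_i\big[B'_{ii}(w_i^2-\E w_i^2)+h_iw_i\big]
\]
are uncorrelated. If $w_1$ has at least three support points, then $(w_1,w_1^2)$ has a nonsingular covariance matrix, so $\mathrm{Var}f\ge c(\|B'\|_F^2+\|h\|^2)$. The same bound holds if $h=0$ and $w_1^2$ is not constant. The Hanson--Wright and Hoeffding inequalities \cite[Theorems 6.2.1 and 2.2.6]{Ver} give $\|f-\E f\|_{L_4}\le C(\|B'\|_F+\|h\|)$. In either case $\|f\|_{L_4}\le C\|f\|_{L_2}$, and Proposition~\ref{std}(c) yields
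\begin{equation}\label{pz}
\PP(|f|\ge c\|B'\|_F)\ge c ,
\end{equation}
where $c$ depends only on the law of $w_1$. This settles the zero-mean two-point laws.

In the remaining case, choose $R$ so that $(-R,R)$ contains three support points and $\PP(|\mathcal M|\le R)\ge1/2$. Condition on $S=\{i:|z_i|\le R\}$ and on the coordinates outside $S$. The coordinates in $S$ are then i.i.d.\ and bounded. After centering them, \eqref{pz} applies to $z^\top Bz$, with $B'$ the principal submatrix $B_{SS}$. Finally, $\|B_{SS}\|_F^2\le1$ and $\E\|B_{SS}\|_F^2\ge1/4$, so $\|B_{SS}\|_F^2\ge1/8$ with probability at least $1/8$.
\end{proof}

\section{Technical Lemmas}

The first lemma is in the spirit of Hoeffding's comparison between sampling with and without replacement.

\begin{lem}\label{perm}
Let $n\ge2$ and let $z\in\R^n$ have $\bar z=0$. Let $\Pi$ be a uniform permutation of $[n]$, and let $J_1,\dots,J_n$ be i.i.d.\ uniform on $[n]$. For every seminorm $F$ and every nondecreasing convex $\Psi$ on $[0,\infty)$,
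\[
\E\Psi(F(z_\Pi))\le\E\Psi(2F(z_J)).
\]
\end{lem}

\begin{proof}
Given $J$, draw $\Pi$ uniformly from the permutations that maximize $|\{k:\Pi(k)=J_k\}|$. This maximum is the number of distinct values of $J$. Its mean is $np$, where $p=1-(1-1/n)^n$.

The joint law of $(J,\Pi)$ is unchanged when both maps are composed with the same fixed permutation, on either side. Hence $\Pi$ is uniform. By the same symmetry, given $\Pi$, each $J_k$ equals $\Pi(k)$ with probability $p$ and is otherwise uniform on the other $n-1$ values. Since $\bar z=0$,
\[
\E[z_J\mid\Pi]=\Big(p-\frac{1-p}{n-1}\Big)z_\Pi=\Big(1-\Big(1-\frac1n\Big)^{n-1}\Big)z_\Pi .
\]
The coefficient is at least $1/2$, and the conditional Jensen inequality finishes the proof.
\end{proof}

The second lemma shows that ERM becomes a linear least squares problem for strong signals. Let $r=1$ and $\kappa>0$. For a unit vector $x$, let $T_x=\{xh^*+hx^*:h\in\K^d\}$. This real subspace lies in $\mathcal S_{d,1}$, because
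\[
2(xh^*+hx^*)=(x+h)(x+h)^*-(x-h)(x-h)^*.
\]
Thus $\|z-\A(\Delta)\|$ has a unique minimizer $\Delta_x(z)$ over $T_x$. It is linear in $z$, and $\|\Delta_x(z)\|_F\le\|z\|/(\kappa\sqrt n)$.

\begin{lem}\label{lin}
The seminorm $F(z)=\sup_{\|x\|=1}\|\Delta_x(z)\|_F$ satisfies $F(\eta)\le\Err(\eta)$. Moreover, if $\|x\|=1$, $\Delta\in T_x$ and $\ip\eta{\A(\Delta)}\ne0$, then
\begin{equation}\label{test}
F(\eta)\ge\frac{\ip\eta{\A(\Delta)}^2}{2\|\A(\Delta)\|^2\,\|\A^*(\eta)x\|}.
\end{equation}
\end{lem}

\begin{proof}
Fix a unit vector $x$ and take $x_0=Rx$ with $R\to\infty$. Let $\widehat x\widehat x^*$ be any minimizer in \eqref{erm}. By \eqref{basic}, $\|\widehat x\widehat x^*-x_0x_0^*\|_F\le B:=2\|\eta\|/(\kappa\sqrt n)$. Choose the phase so that $\widehat x=tx+w$ with $t\ge0$ and $w\perp x$. Then $|t^2-R^2|\le B$ and $t\|w\|\le B$. Hence $h_R=R(\widehat x-Rx)$ stays bounded, and
\[
\widehat x\widehat x^*-x_0x_0^*=xh_R^*+h_Rx^*+R^{-2}h_Rh_R^* .
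\]
Along a subsequence, this matrix converges to some $\Delta_\infty\in T_x$. Compare the loss at $\widehat x$ with the loss at $Rx+h/R$ for a fixed $h$, and pass to the limit. This shows that $\Delta_\infty$ minimizes $\|\eta-\A(\Delta)\|$ over $T_x$. So $\Delta_\infty=\Delta_x(\eta)$, and $\Err(\eta)\ge\|\Delta_x(\eta)\|_F$.

For \eqref{test}, write $\Delta_x(\eta)=xh^*+hx^*$. We may take $x^*h$ real, since adding an imaginary multiple of $x$ to $h$ does not change the matrix. Then $\|h\|\le\|\Delta_x(\eta)\|_F\le F(\eta)$. The vector $\A(\Delta_x(\eta))$ is the orthogonal projection of $\eta$ onto $\A(T_x)$. Therefore
\[
\frac{\ip\eta{\A(\Delta)}^2}{\|\A(\Delta)\|^2}\le\|\A(\Delta_x(\eta))\|^2=\ip{\A^*(\eta)}{\Delta_x(\eta)}=2\,\mathrm{Re}\big(h^*\A^*(\eta)x\big)\le2\|\A^*(\eta)x\|\,F(\eta).\qedhere
\]
\end{proof}

\end{document}
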